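# SECOND-ORDER EFFICIENCY OF UNCONSTRAINED GENERALIZED CROSS-VALIDATION FOR MINIMAX SPLINE SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speckman's minimax spline estimator of order $q$ is studied with its parameter chosen as a global minimizer of generalized cross-validation. The design is regular, the errors are i.i.d. with a finite fourth moment, and the response function $f$ is not a polynomial of degree less than $q$. If $f^{(q)}$ is square integrable, the estimator is asymptotically efficient. If the $L^2$ modulus of continuity of $f^{(q)}$ is $o(t^{1/4})$, its risk exceeds that of the best fixed parameter by $(\kappa_q+o(1))\sigma^2/n$, where $\kappa_q=2(q+1)(5q+1)/((3q+1)(4q+1))$. For normal errors, the condition $o(t^{1/4})$ cannot be relaxed to $O(t^{1/4})$, and no data-driven choice of the parameter has a smaller constant in a local minimax sense.

## 1. The model

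Suppose that we observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
on an interval which we take to be $[0,1]$. The function $f$ lies in the Sobolev space $W^q$ of functions with $q\ge1$ square integrable derivatives, and $\|\cdot\|$ is the $L^2$ norm. The following conditions hold throughout.

**ASSUMPTION 1.1.** (a) $x_i=G((2i-1)/2n)$, where $G\in W^2$ maps $[0,1]$ onto itself and $\min G'>0$.

(b) The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.

Speckman (1985) found a family $\hat f_\gamma$, $\gamma>0$, which contains the minimax linear estimator over every ball $\{\|f^{(q)}\|\le\alpha\}$ for the loss
$$T_n(\gamma)=n^{-1}\textstyle\sum_i(\hat f_\gamma(x_i)-f(x_i))^2 .$$
His main result (Theorem 4.6 there) is that generalized cross-validation (GCV) gives $ET_n(\hat\gamma)/\inf_\gamma ET_n(\gamma)\to1$ when $f^{(q)}\ne0$. It requires normal errors, and the search is confined to an interval $[n^r\delta^*,n^r\delta^{**}]$, $r=1/(2q+1)$, known to contain the optimum. He left the unconstrained minimizer as an open problem and suggested that normality is unnecessary.

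We remove both restrictions and find the next term in the risk. Define the *regret* of a data-driven parameter $\tilde\gamma$ by
$$\Delta_n(\tilde\gamma,f)=\frac n{\sigma^2}\Big\{ET_n(\tilde\gamma)-\inf_{\gamma>0}ET_n(\gamma)\Big\}.$$
On this scale Speckman's conclusion reads $\Delta_n=o(n^r)$. Let $F$ be $f^{(q)}$ extended by zero to the line, and put
$$\omega_f(t)=\sup_{|u|\le t}\|F(\cdot+u)-F\|_{L^2(\mathbb R)} .$$

Sections 2 and 3 describe the spline basis and the risk function. Section 4 shows that a global minimizer $\hat\gamma_n$ of GCV has regret $O(n^{r/2})$ uniformly on balls, and $o(n^{r/2})$ at each $f$ with $f^{(q)}\neq0$. The main result is that if also $\omega_f(t)=o(t^{1/4})$, then
$$ET_n(\hat\gamma_n)=\inf_\gamma ET_n(\gamma)+(\kappa_q+o(1))\frac{\sigma^2}{n},\qquad \kappa_q=\frac{2(q+1)(5q+1)}{(3q+1)(4q+1)}.\tag{1.1}$$
The constant does not depend on $f$, the design or the error law. For cubic splines it is $\kappa_2=22/21$. The condition on $\omega_f$ involves no boundary conditions. It holds if $f^{(q)}$ has bounded variation or is Hölder continuous of order greater than $1/4$.

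Li (1986) proved first-order optimality in probability of GCV for ridge regression and ordinary smoothing splines. We borrow his idea of excluding near-interpolation through the spread of the eigenvalues. Kneip (1994) analyzed Mallows' $C_L$ for ordered linear smoothers, a class which includes $\hat f_\gamma$. His bounds give regret $O(n^{r/2})$, so that order is not new in itself. With normal errors of known variance, averaging over the family does better: the regret is $O(\log n)$ for exponential weights (Chernousova, Golubev and Krymova, 2013), and at most an unspecified constant for $Q$-aggregation (Bellec and Yang, 2020). Those bounds hold for every $f$. Under its smoothness condition, (1.1) gives bounded regret, with the exact constant, for GCV itself and without normality or knowledge of $\sigma$.

The linearization in Section 4 follows Härdle, Hall and Marron (1988), who obtained limit laws for selected bandwidths and their losses in kernel regression. Kou (2003) compared the efficiency of selectors for cubic smoothing splines. The additional problems here are to control expectations over the whole parameter range with four moments, and to handle the corners of the risk function of $\hat f_\gamma$.

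Section 5 shows, for normal errors, that (1.1) is sharp in two ways. First, $\kappa_q$ is the local minimax regret among all rules for choosing $\gamma$. The proof treats selection as prediction of the minimizer of the loss, as do Hall and Johnstone (1992). Second, the corners make the exponent $1/4$ a true threshold, below which the regret of GCV can grow as a power of $n$. To our knowledge, (1.1) and these lower bounds are new.

## 2. The spline basis and the estimator

The natural splines of degree $2q-1$ with knots $x_i$ have a basis $\varphi_1,\dots,\varphi_n$ (Demmler and Reinsch, 1975) such that
$$\sum_i\varphi_j(x_i)\varphi_k(x_i)=\delta_{jk},\qquad \int\varphi_j^{(q)}\varphi_k^{(q)}=\lambda_k\delta_{jk},$$
with $0=\lambda_1=\dots=\lambda_q<\lambda_{q+1}\le\dots\le\lambda_n$. Write $\theta_k=\sum_if(x_i)\varphi_k(x_i)$, $\xi_k=\sum_i\varepsilon_i\varphi_k(x_i)$ and $y_k=\theta_k+\xi_k$. The minimum norm property of spline interpolation gives, for all $f\in W^q$,
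$$\int f^{(q)}\varphi_k^{(q)}=\lambda_k\theta_k,\qquad \sum\lambda_k\theta_k^2\le\|f^{(q)}\|^2.\tag{2.1}$$
With $v_k=\min(1,\sqrt{\gamma\lambda_k})$, the estimator and the GCV function are
$$\hat f_\gamma=\sum(1-v_k)y_k\varphi_k,\qquad V_n(\gamma)=\frac{n^{-1}\sum v_k^2y_k^2}{(n^{-1}\sum v_k)^2}.$$
The function $V_n$ is continuous, and it is constant on $(0,1/\lambda_n]$ and on $[1/\lambda_{q+1},\infty)$. Let $\hat\gamma_n$ be any measurable minimizer over $(0,\infty)$.

Put $p=1/(G'\circ G^{-1})$ and $\ell=\pi^{-1}\int p^{1/2q}$. By Speckman (1985, Theorem 2.2),
$$n\lambda_k=(k/\ell)^{2q}(1+o(1))\tag{2.2}$$
uniformly for $k/n^r$ in compact subsets of $(0,\infty)$. We also need bounds valid at all frequencies. From now on $n$ is sufficiently large, and $c,C$ denote positive constants independent of $n$.

**LEMMA 2.1.** *With constants depending only on $q$ and $G$,*

(a) $ck^{2q}\le n\lambda_k\le Ck^{2q}$ *for* $q<k\le n$;

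(b) $\sum_{k\le m}\varphi_k(x_i)^2\le Cm/n$ *for all* $i,m\le n$;

(c) $\|f^{(q)}\|^2-\sum_{k\le m}\lambda_k\theta_k^2\le C\omega_f(1/m)^2$ *for* $q\le m\le n$;

(d) $\omega_{\varphi_k}(t)^2\le C\lambda_k\min(1,kt)$ *and* $\|\varphi_k\|^2\le C/n$.

**PROOF.** See the Appendix.

## 3. The risk function

Fix $\alpha>0$ and set
$$b=\frac q{(q+1)(2q+1)},\qquad h=\frac2{q+1},\qquad K=\Big(\frac{n\alpha^2\ell^{2q}}{b\sigma^2}\Big)^r,\qquad \gamma_n=\frac{b\sigma^2K}{\alpha^2}.\tag{3.1}$$
In all proofs we divide the data by $\sigma$, so that $\sigma=1$. We write $\gamma=\gamma_ne^{2s}$ and
$$w_k=\sqrt{\gamma_n\lambda_k},\qquad v_k(s)=\min(1,e^sw_k),\qquad u_k(s)=e^sw_k1\{e^sw_k<1\}.$$
Thus $u_k$ is the right derivative of $v_k$. By Lemma 2.1(a), $w_k\asymp(k/K)^q$ for all $k>q$, and by (2.2), $w_k\sim(k/K)^q$ when $k\asymp K$. Hence an interval shrinking to the point 1 contains $o(K)$ of the $w_k$, and for $j\ge1$,
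$$K^{-1}\sum u_k(s)^j\to\frac{e^{-s/q}}{jq+1}\quad\text{locally uniformly in }s.\tag{3.2}$$

The total loss $L=nT_n$ and its mean $R$ are
$$L(s)=\sum(\xi_k-v_ky_k)^2,\qquad R(s)=B(s)+\sum(1-v_k)^2,\qquad B(s)=\sum v_k^2\theta_k^2 .$$
Let $s_0=-\log w_n$, and define
$$m(s)=Ke^{-\max(s,s_0)/q},\qquad J(s)=K+m(s)+B(s).$$
Then $m(s_0)\asymp n$, and $v_k(s)\asymp\min\{1,(k/m(s))^q\}$ for $s\ge s_0$ and $k>q$. It follows that for all $s$,
$$v_k(s)=1\ \text{ if }k>C(K+m(s)),\qquad cJ(s)\le K+R(s)\le CJ(s).\tag{3.3}$$
If $\|f^{(q)}\|\le2\alpha$, then $B(0)\le4bK$ by (2.1), so $R(0)\le CK$. Since $R(-\infty)=n$ and $R$ is constant for large $s$, it has a minimizer $s^*$, and $J(s^*)\le CK$. Fix any such minimizer and put
$$\gamma_n^*=\gamma_ne^{2s^*},\qquad z=\sqrt K(s-s^*).$$

For use in Section 5 we let the response function vary with $n$.

**ASSUMPTION 3.1.** The response function is $f_n$, where $\|f_n^{(q)}-f^{(q)}\|\to0$ and $\|f^{(q)}\|=\alpha$.

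Under this assumption, (2.1) and Lemma 2.1(c) give, for every $x>0$,
$$K^{-1}\sum_{w_k\le x}w_k^2\theta_k^2\to b,\qquad K^{-1}\sum_{w_k>x}w_k^2\theta_k^2\to0.\tag{3.4}$$
For a fixed $\eta_0>0$, the signal near the cutoff is measured by
$$a_n=K^{-1/2}\sum_{|\log w_k|\le\eta_0}\theta_k^2 .$$
By (3.4), $a_n=o(\sqrt K)$.

**LEMMA 3.2.** *Under Assumption 3.1, $R(s)/K\to\psi(s)=b(e^{2s}+2qe^{-s/q})$ locally uniformly. For each $\zeta>0$, $\liminf_n\inf_{|s|\ge\zeta}R(s)/K>\psi(0)$, and so $s^*\to0$. For each $\delta>0$ there is $\zeta=\zeta(\delta,\eta_0,q)>0$ such that eventually*
$$|R(s)-R(s^*)-hz^2/2|\le\delta z^2+4a_n|z|,\qquad |s|\le\zeta.\tag{3.5}$$
*For each fixed $S$, eventually*
$$cz^2-4a_n|z|\le R(s)-R(s^*)\le Cz^2+4a_n|z|,\qquad |s|\le S.\tag{3.6}$$

**PROOF.** By (3.4), $B(s)/K\to be^{2s}$. By (2.2),
$$K^{-1}\sum(1-v_k)^2\to e^{-s/q}\int_0^1(1-x^q)^2dx=2qbe^{-s/q}.$$
Both terms are monotone in $s$ and have continuous unbounded limits. The function $\psi$ is strictly convex, with $\psi'(0)=0$ and $\psi''(0)=h$. The first assertions follow.

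Write $R=R_0+R_1$, where $R_1=\sum_{|\log w_k|\le\eta_0}v_k^2\theta_k^2$. On $(-\eta_0,\eta_0)$ the function $R_0$ is continuously differentiable, and except at finitely many points
$$R_0''(s)=4e^{2s}\sum_{w_k<e^{-\eta_0}}w_k^2\theta_k^2+\sum(4u_k^2-2u_k)=K(\psi''(s)+o(1)),\tag{3.7}$$
uniformly in $s$, by (3.2) and (3.4). The function $R_1$ has Lipschitz constant $2\sqrt Ka_n$, so $|R_0'(s^*)|\le2\sqrt Ka_n$. Taylor's formula gives (3.5). On $\zeta\le|s|\le S$, both $R(s)-R(s^*)$ and $z^2$ have exact order $K$, which gives (3.6). ∎

## 4. The adaptive estimator

**THEOREM 4.1.** *Let Assumption 1.1 hold.*

(i) *For every $\alpha>0$, $\ \sup_{\|f^{(q)}\|\le\alpha}|\Delta_n(\hat\gamma_n,f)|=O(n^{r/2})$.*

(ii) *If $f\in W^q$ and $\|f^{(q)}\|=\alpha>0$, then $\hat\gamma_n/\gamma_n^*\to1$ in probability and*
$$\Delta_n(\hat\gamma_n,f)=O\big(1+n^{r/2}\omega_f(n^{-r})^2\big)=o(n^{r/2}).$$

(iii) *If in addition $\omega_f(t)=o(t^{1/4})$, then $\Delta_n(\hat\gamma_n,f)\to\kappa_q$. Moreover, with $K$ as in (3.1),*
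$$\frac{ET_n(\hat\gamma_n)}{\inf_\gamma ET_n(\gamma)}=1+\frac{(q+1)\kappa_q+o(1)}{qK},\qquad \sqrt K\Big(\frac{\hat\gamma_n}{\gamma_n^*}-1\Big)\to_d\mathcal N\Big(0,\frac{8(q+1)^2}{4q+1}\Big).$$

**REMARK.** The minimax linear risk over a ball is attained by some $\hat f_\gamma$ and has order $n^{r-1}$ (Speckman, 1985, Theorems 3.2 and 3.4). By (i), the maximum risk of the GCV estimator is therefore at most $1+O(n^{-r/2})$ times this risk, for every radius.

The proof takes four lemmas. The first two hold uniformly over $\|f^{(q)}\|\le2\alpha$. We write $\|\cdot\|_j$ for the $L^j$ norm of a random variable.

Split $\xi_k^2-1=\chi_k+d_k$, where $d_k=\sum_i\varphi_k(x_i)^2(\varepsilon_i^2-1)$. Then $\chi_k$ is a quadratic form in the errors with zero diagonal. For real $m\ge K$, let
$$Z_m=\max_{j\le m\wedge n}\Big|\sum_{k\le j}(\xi_k^2-1)\Big|,\qquad D_m=\max_{j\le m\wedge n}\Big|\sum_{k\le j}d_k\Big|,$$
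$$\Lambda_m=\max_{j=1,2}\ \sup_{s:\,B(s)\le m}\Big|\sum v_k(s)^j\theta_k\xi_k\Big|.$$

**LEMMA 4.2.** *For all constants $c_k$,*
$$\Big\|\sum c_k\xi_k\Big\|_4+\Big\|\sum c_k\chi_k\Big\|_4\le C\Big(\sum c_k^2\Big)^{1/2}.\tag{4.1}$$
*Also $\|Z_m+\Lambda_m\|_2\le C\sqrt m$ and $\|D_m\|_2\le Cm/\sqrt n$. For each $\delta_0>0$ there is a random variable $W$, with values in $\{0\}\cup(\delta_0K/2,\infty)$, such that $EW\to0$ and*
$$Z_m+\Lambda_m\le\delta_0m+W\quad\text{for all }m\ge K.\tag{4.2}$$

**PROOF.** See the Appendix.

Let $\Omega=\{W=0\}$ and $Q(s)=nV_n(\gamma_ne^{2s})-\sum\xi_k^2$. The point $\hat s$ corresponding to $\hat\gamma_n$ minimizes $Q$. Put $\tau(s)=\sum(1-v_k)$ and
$$X(s)=\sum(v_k^2-1)(\xi_k^2-1)+2\sum v_k^2\theta_k\xi_k,$$
$$U(s)=\sum(1-v_k)^2(\xi_k^2-1)-2\sum v_k(1-v_k)\theta_k\xi_k .$$
Expanding the squares shows that
$$L=R+U,\qquad \sum v_k^2y_k^2-\sum\xi_k^2=R+X-2\tau.\tag{4.3}$$
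Since $v_k$ is monotone in $k$, summation by parts (the device behind Speckman's Lemma 4.4) and (3.3) give
$$|X(s)|+|U(s)|\le C(Z_{CJ(s)}+\Lambda_{J(s)})\le C(\delta_0J(s)+W).\tag{4.4}$$

**LEMMA 4.3.** *For every sufficiently small $\delta_0$, we have $J(\hat s)\le C(K+W)$ and*
$$E[K+L(\hat s)+L(s^*)+L(0);\,\Omega^c]\to0.\tag{4.5}$$
*For each fixed $C_1$, $\ \sup_{J(s)\le C_1K}|Q-R-X|\to0$ in $L^2$.*

**PROOF.** First let $s_0\le s\le0$, so that $m=m(s)\in[K,Cn]$. Put $\bar v=n^{-1}\sum v_k$ and $g_k=v_k^2/\bar v^2$. Since $v_k\ge c$ for $k\ge n/2$, we have $\bar v\ge c_0>0$. At least $cm$ of the $v_k$ are below $c_0/2$, and at most $Cm$ differ from 1. Hence $0\le g_n-1\le Cm/n$ and
$$cm\le\sum(g_k-1)=\bar v^{-2}\sum(v_k-\bar v)^2\le Cm .$$
Now
$$Q(s)=\sum(g_k-1)+\sum g_k\theta_k^2+\sum(g_k-1)(\xi_k^2-1)+2\sum g_k\theta_k\xi_k .$$
The second sum lies in $[0,CK]$. Writing $g_k-1=(g_n-1)+(g_k-g_n)$, we bound the last two in absolute value by
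$$C\{(m/n)Z_n+Z_{Cm}+\Lambda_{CK}\}\le C(\delta_0m+W).$$
For small $\delta_0$ it follows that $Q(s)\ge cm(s)-CW$ and $Q(0)\le C(K+W)$. The lower bound extends to $s<s_0$, where $Q$ and $m$ are constant. Also $B(s)\le CK$ for $s\le0$.

For $s\ge0$ we have $m(s)+\tau(s)\le CK$. As $\bar v\le1$, (4.3) and (4.4) give
$$Q(s)\ge R+X-2\tau\ge B(s)/2-C(K+W).$$
So in either case $Q(\hat s)\le Q(0)$ implies $J(\hat s)\le C(K+W)$. By (3.3) and (4.4), $L(s)\le C(J(s)+W)$ for all $s$. On $\Omega^c$ we have $K\le2W/\delta_0$, and (4.5) follows.

Finally let $J(s)\le C_1K$ and $\mathrm{RSS}=\sum v_k^2y_k^2$. Then
$$|Q-R-X|=\big|\mathrm{RSS}\{(1-\tau/n)^{-2}-1\}-2\tau\big|\le C(K/n)(|\mathrm{RSS}-n|+K).$$
By (4.3), $|\mathrm{RSS}-n|\le Z_n+CK+|X|$. The supremum thus has $L^2$ norm $O(K/\sqrt n)$, which tends to zero since $K=O(n^{1/3})$. ∎

Let $X^\circ,U^\circ$ be obtained from $X,U$ by replacing $\xi_k^2-1$ with $\chi_k$. Their right derivatives are
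$$\dot X(s)=2\sum u_k^2\chi_k+4\sum u_k^2\theta_k\xi_k,$$
$$\dot U(s)=-2\sum u_k(1-u_k)\chi_k-2\sum u_k(1-2u_k)\theta_k\xi_k.$$
Put $N=\dot X(s^*)/\sqrt K$, $M=\dot U(s^*)/\sqrt K$ and $T=1+a_n$, and define
$$\operatorname{rem}(s)=|(Q-R)(s)-(Q-R)(s^*)-Nz|+|U(s)-U(s^*)-Mz|.$$

**LEMMA 4.4.** *Under Assumption 3.1, $M$ and $N$ are bounded in $L^4$, $N$ is asymptotically normal, and*
$$EN^2\to\frac8{4q+1},\qquad EMN\to\frac8{4q+1}-\frac8{3q+1}.\tag{4.6}$$
*For all fixed $S,\delta>0$,*
$$E\sup_{|s|\le S}\big(\operatorname{rem}(s)-\delta z^2/T\big)_+=o(T).\tag{4.7}$$

**PROOF.** By (4.1), (3.2) and (3.4), $\dot X(s)$ and $\dot U(s)$ have $L^4$ norm $O(\sqrt K)$ uniformly on $|s|\le S$.

Suppose that $c_k,c_k'$ are bounded and vanish for $k>CK$. By Lemma 2.1(b), the matrix with entries $\sum_kc_k\varphi_k(x_i)\varphi_k(x_j)$ has diagonal entries $O(K/n)$. Therefore
$$\operatorname{Cov}\Big(\sum c_k\chi_k,\sum c_k'\chi_k\Big)=2\sum c_kc_k'+O(K^2/n).$$
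These forms are uncorrelated with all linear forms in the errors. By (3.4), $\sum u_k^4\theta_k^2=o(K)$, so the linear part of $N$ tends to zero in $L^2$. Now (4.6) follows from (3.2).

A quadratic form with zero diagonal in i.i.d. standardized variables is asymptotically normal if the operator norm of its matrix is of smaller order than its standard deviation (de Jong, 1987). For $\sum u_k^2\chi_k$ the norm is at most 2 and the standard deviation has order $\sqrt K$. So $N$ is asymptotically normal.

For (4.7), define
$$\Gamma(t)=K^{-1/2}\{|\dot X(s)-\dot X(s^*)|+|\dot U(s)-\dot U(s^*)|\},\qquad s=s^*+Tt/\sqrt K,$$
with $\Gamma(t)=0$ if $|s|>S$. For fixed $t$ we have $s\to0$. Then
$$\sum(u_k(s)-u_k(s^*))^2(1+\theta_k^2)=o(K).$$
Indeed, the indices with $w_k$ between $e^{-s}$ and $e^{-s^*}$ number $o(K)$, and their $\theta_k^2$ sum to $o(K)$ by (3.4). For the other indices the difference is $o(1)u_k(s^*)$. Thus $E\Gamma(t)\to0$ by (4.1), while $\sup_tE\Gamma(t)^4\le C$.

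On $|s|\le S$, the differences $Q-R-X^\circ$ and $U-U^\circ$ tend to zero uniformly in $L^2$, by Lemma 4.3 and because $\|D_{CK}\|_2\to0$. Integrating the derivatives, we bound the left side of (4.7) by
$$T\int_{-\infty}^\infty E(\Gamma(t)-2\delta|t|)_+\,dt+o(1).$$
The integrand tends to zero and is at most $C_\delta\min(1,|t|^{-3})$. Dominated convergence completes the proof. ∎

Write $\hat z=\sqrt K(\hat s-s^*)1_\Omega$ and $\hat R=(R(\hat s)-R(s^*))1_\Omega\ge0$.

**LEMMA 4.5.** *Under Assumption 3.1, $(\hat z/T)^2$ is uniformly integrable, $E\hat R=O(T)$, and*
$$\Delta_n(\hat\gamma_n,f_n)=E(\hat R+M\hat z)+o(T)=O(T).\tag{4.8}$$
*If $a_n\to0$, then $\hat z+N/h\to0$ in $L^2$ and $\Delta_n(\hat\gamma_n,f_n)\to\kappa_q$.*

**PROOF.** On $\Omega$ we have $J(\hat s)\le CK$. Since $m$ and $B$ are monotone, $m(-S)=Ke^{S/q}$ and $B(S)/K\to be^{2S}$, this forces $|\hat s|\le S$ for some fixed $S$. From $Q(\hat s)\le Q(s^*)$ and (3.6),
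$$c\hat z^2-4a_n|\hat z|\le\hat R\le|N\hat z|+\operatorname{rem}(\hat s)1_\Omega .\tag{4.9}$$
Apply (4.7) with $\delta=c/2$. It gives $\hat z^2\le C(T^2+N^2+\Theta)$ with $\Theta\ge0$ and $E\Theta=o(T)$, which proves uniform integrability. Applying (4.7) again with arbitrarily small $\delta$ gives $E[\operatorname{rem}(\hat s);\Omega]=o(T)$. Hence $E\hat R=O(T)$ by (4.9). Since $\Delta_n=E[L(\hat s)-L(s^*)]$, (4.8) follows from (4.3) and (4.5).

Now let $a_n\to0$. By (3.5) and (4.7),
$$Q(s)-Q(s^*)=hz^2/2+Nz+o_P(1)$$
uniformly for bounded $z$. Both $\hat z$ and $N$ are tight, so $\hat z+N/h\to0$ in probability, and then in $L^2$. By (3.5) and (3.6), $\hat R-h\hat z^2/2\to0$ in $L^1$. Consequently
$$\Delta_n=\frac{EN^2}{2h}-\frac{EMN}h+o(1)\to2(q+1)\Big(\frac2{3q+1}-\frac1{4q+1}\Big)=\kappa_q.\qquad∎$$

**PROOF OF THEOREM 4.1.** For large $C_1$, the set $\{J\le C_1K\}$ contains $s^*$, and on $\Omega$ it contains $\hat s$. With suprema taken over this set, we have on $\Omega$
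$$|L(\hat s)-R(s^*)|\le2\sup|Q-R|+\sup|U|.$$
The right side has mean $O(\sqrt K)$ by (4.4) and Lemmas 4.2 and 4.3. Together with (4.5), this proves (i).

For fixed $f$, (2.1) and Lemma 2.1(c) give
$$a_n\le CK^{-1/2}\gamma_n\sum_{k>cK}\lambda_k\theta_k^2\le Cn^{r/2}\omega_f(n^{-r})^2,$$
where we used $\omega_f(Ct)\le(C+1)\omega_f(t)$. Parts (ii) and (iii) now follow from Lemmas 4.4 and 4.5, because $R(s^*)\sim\psi(0)K=qK/(q+1)$ and $\hat\gamma_n/\gamma_n^*=\exp(2\hat z/\sqrt K)$ on $\Omega$. ∎

## 5. Lower bounds

In this section the errors are normal, so the $\xi_k$ are independent normal variables.

At a single $f$, the deterministic rule $\gamma_n^*$ has no regret. A lower bound for all rules must therefore refer to a neighborhood of $f$. We perturb $f$ at frequencies which the estimator retains. For $0<\eta\le1/2$, let
$$\mathscr N_n(\eta)=\big\{f+g:\ g\in\operatorname{span}\{\varphi_k:q<k\le(1-\eta)K\},\ \|g^{(q)}\|\le\rho_n\big\},$$
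where $\rho_n\to0$ and $n^r\rho_n^4\to\infty$.

**THEOREM 5.1.** *Let the errors be normal, $\|f^{(q)}\|=\alpha>0$ and $\omega_f(t)=o(t^{1/4})$. Then $\Delta_n(\hat\gamma_n,\cdot)\to\kappa_q$ uniformly on $\mathscr N_n(\eta)$ for each $\eta$, while*
$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{f_n\in\mathscr N_n(\eta)}\Delta_n(\tilde\gamma,f_n)\ge\kappa_q-C_q\eta .$$
*Here $C_q$ depends only on $q$, and the infimum is over all measurable rules, including those which use $f$ and $\sigma$.*

**PROOF.** Take $\eta_0=\eta/2$. Every sequence $f_n\in\mathscr N_n(\eta)$ satisfies Assumption 3.1. It also has $a_n\to0$, since the perturbed coordinates eventually have $w_k<e^{-\eta_0}$. Thus the limits of Section 4 hold uniformly on $\mathscr N_n(\eta)$, and Lemma 4.5 gives the first claim.

*Reduction to a quadratic problem.* Put $h'=(1-\eta)h$. By (3.5) and (4.7), there is $\zeta>0$ such that
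$$L(s)-L(s^*)\ge h'z^2/2+Mz-\Theta\quad(|s|\le\zeta),\qquad E|\Theta|\to0 .$$
Take $\delta_0$ small enough. By Lemma 3.2, (3.3) and (4.4), on $\Omega$ we then have $L(s)\ge L(0)$ for all $|s|>\zeta$. By (4.5), replacing an arbitrary rule $\tilde s$ with $\bar s=\tilde s1\{|\tilde s|\le\zeta\}$ increases its regret by at most $o(1)$.

Let $s_1=\hat s1\{|\hat s|\le\zeta\}$, $z_1=\sqrt K(s_1-s^*)$ and $H=\sqrt K(\bar s-s_1)$. Then $H$ is a function of the data, and $|H|\le2\zeta\sqrt K$. By (4.5) and the uniform integrability of $\hat z^2$, we have $z_1+N/h\to0$ in $L^2$. Expanding the quadratic at $z=z_1+H$ gives
$$\Delta_n(\tilde\gamma,f_n)\ge\kappa_q-C_q\eta+E\{h'H^2/2+H(M+h'z_1)\}-o(1).$$
Define
$$c_k=w_k1\{k\le(1-\eta)K\},\qquad \Psi=K^{-1/2}\sum c_k(y_k\xi_k-1).$$
The formulas for $\dot X$ and $\dot U$ show that $M-N=-2K^{-1/2}\sum u_k(s^*)(\chi_k+\theta_k\xi_k)$. Here $\chi_k+\theta_k\xi_k=y_k\xi_k-1-d_k$, and
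$$\sum(u_k(s^*)-c_k)^2(2+\theta_k^2)\le2\eta K+o(K).$$
Hence $\Xi=M+h'z_1+2\Psi$ satisfies $E\Xi^2\le C_q\eta+o(1)$. Using $H\Xi\ge-h'H^2/4-\Xi^2/h'$, we obtain
$$\Delta_n(\tilde\gamma,f_n)\ge\kappa_q-C_q\eta+E(h'H^2/4-2H\Psi)-o(1),\tag{5.1}$$
uniformly in $\tilde\gamma$ and $f_n$.

*A prior under which $\Psi$ cannot be predicted.* Let $\theta_k^0$ be the coefficients of $f$, and let $t_n=c_1\rho_n^2$. Draw $t$ from the density $\varpi(t)=(2/t_n)\sin^2(\pi t/t_n)$ on $[0,t_n]$. With independent standard normal $\nu_k$, set
$$\theta_k=e^{c_kt}\theta_k^0+(e^{2c_kt}-1)^{1/2}\nu_k,\qquad g=\sum(\theta_k-\theta_k^0)\varphi_k .$$
Then $\|g^{(q)}\|^2\le C(t_n^2+t_nK^{-1}\sum_{k\le K}\nu_k^2)$. So for small $c_1$, $f+g\in\mathscr N_n(\eta)$ except with probability at most $e^{-cK}$.

Given $t$, the $y_k$ are independent $\mathcal N(e^{c_kt}\theta_k^0,e^{2c_kt})$, and $E(\xi_k\mid y,t)=e^{-2c_kt}(y_k-e^{c_kt}\theta_k^0)$. Differentiating their joint density $p_t$ shows that
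$$\partial_t\log p_t(y)=\sum c_k\{y_kE(\xi_k\mid y,t)-1\}=\sqrt K\,E(\Psi\mid y,t).$$
Integrate by parts in $t$, as in the proof of the van Trees inequality. This gives $\sqrt K\,E(\Psi\mid y)=-E\{(\varpi'/\varpi)(t)\mid y\}$, and so
$$E\{E(\Psi\mid y)^2\}\le\frac{4\pi^2}{Kt_n^2}\to0 .$$
Under the joint law, therefore,
$$E(h'H^2/4-2H\Psi)\ge-(4/h')E\{E(\Psi\mid y)^2\}\to0.$$
Since $H^2\le CK$ and $E\Psi^2\le C$, conditioning the prior on $f+g\in\mathscr N_n(\eta)$ changes this expectation by $o(1)$. Averaging (5.1) over the conditioned prior proves the theorem. ∎

We turn to the smoothness condition.

**THEOREM 5.2.** *Let the errors be normal.*

(i) *For every $\beta\in(0,1/4]$ and $D<\infty$, there is a fixed $f\in W^q$ with $f^{(q)}\ne0$ and $\omega_f(t)=O(t^\beta)$ such that*
$$\Delta_n(\hat\gamma_n,f)\ge Dn^{r(1/2-2\beta)}\quad\text{for infinitely many }n.$$

(ii) *For every $\alpha>0$, $\ \liminf_n n^{-r/2}\sup_{\|f^{(q)}\|\le\alpha}\Delta_n(\hat\gamma_n,f)>0$.*

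Thus the powers of $n$ in Theorem 4.1(i) and (ii) are exact, and the case $\beta=1/4$ shows that $o(t^{1/4})$ cannot be replaced by $O(t^{1/4})$ in (iii). The proof places one large coefficient at the cutoff, which splits the minimum of the risk into two.

**LEMMA 5.3.** *Let $f$ be as in Theorem 5.1, with coefficients $\theta_k^0$. Let $1\le A_n=o(\sqrt K)$ and $k=\lfloor K\rfloor$. There are $t_n\to1$ such that*
$$f_n=t_nf+(K^{1/4}A_n^{1/2}-t_n\theta_k^0)\varphi_k$$
*satisfies $\liminf\Delta_n(\hat\gamma_n,f_n)/A_n\ge c_q$, where $c_q>0$ depends only on $q$.*

**PROOF.** Let $s_c=-\log w_k$, so that $s_c\to0$. With a fixed $t>0$ in place of $t_n$, the argument of Lemma 3.2 shows that the minimizers of $R$ tend to the minimizer of $t^2e^{2s}+2qe^{-s/q}$. That point is negative for $t>1$ and positive for $t<1$. The difference $\inf_{s\le s_c}R-\inf_{s\ge s_c}R$ is continuous in $t$, and hence vanishes at some $t_n\to1$.

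With this choice Assumption 3.1 holds, $a_n=A_n+o(1)$, and $R$ has global minimizers $s_-\le s_c\le s_+$, both tending to zero. Moreover
$$R(s)=R_0(s)+\sqrt KA_n\min(1,e^{2(s-s_c)})+R_2(s),$$
where $R_0$ satisfies (3.7) and $R_2$ has Lipschitz constant $o(\sqrt K)$. The derivative of $R$ jumps downward at $s_c$, so $s_-<s_c<s_+$. Minimality gives
$$R_0'(s_+)=o(\sqrt K),\qquad R_0'(s_-)=-2\sqrt KA_n(1+o(1)).$$
Take $s^*=s_+$, and let $z_+=0$, $z_-$ and $z_c$ correspond to $s_+$, $s_-$ and $s_c$. By (3.7), $z_-\sim-2A_n/h$. On the side of $z_c$ containing $z_\pm$, uniformly for $z=O(T)$,
$$R(s)-R(s^*)=(h/2+o(1))(z-z_\pm)^2+o(|z-z_\pm|).\tag{5.2}$$
The two expressions agree at $z_c$, so $z_c\sim-A_n/h$.

We claim that
$$\hat z=-N/h-(2A_n/h)1\{N>0\}+o_P(T).\tag{5.3}$$
It suffices to treat subsequences along which $A_n\to A\in[1,\infty]$. Recall that $N$ has a continuous limit law.

If $A<\infty$, then by (5.2) and (4.7), uniformly for bounded $z$,
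$$Q(s)-Q(s^*)=(h/2)\min\{z^2,(z+2A/h)^2\}+Nz+o_P(1).$$
For $N\neq0$ the leading expression has the unique minimizer $-N/h-(2A/h)1\{N>0\}$, and (5.3) follows.

If $A=\infty$, then $\hat R=O_P(T)$ and (5.2) place $\hat z$ within $o_P(T)$ of $0$ or $z_-$. The inequalities $Q(\hat s)\le Q(s_\pm)$ and (4.7) give $N\hat z\le\min(0,Nz_-)+o_P(T)$. Again (5.3) follows.

By Lemma 4.5, the error in (5.3) is $o(T)$ in $L^2$, and since $\hat R\ge0$,
$$\Delta_n\ge-EMN/h-(2A_n/h)E[M;N>0]+o(A_n).$$
The first term has a positive limit by (4.6). Up to errors vanishing in $L^2$, both $N$ and the quadratic part of $M$ are weighted sums of the independent variables $\xi_j^2-1$. These sums are jointly asymptotically normal by Lyapunov's theorem. The linear part of $M$ has conditional mean zero given all the $\xi_j^2$. Therefore
$$E[M;N>0]\to\frac{\lim EMN}{(2\pi\lim EN^2)^{1/2}},$$
which is negative and depends only on $q$. ∎

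**PROOF OF THEOREM 5.2.** Suppose that (ii) fails. Then there are $1\le A_n=o(n^{r/2})$ such that the supremum is at most $o(A_n)$ along a subsequence. This contradicts Lemma 5.3 applied to a smooth $f$ with $\|f^{(q)}\|=\alpha/2$.

For (i), take $A_n=D'n^{r(1/2-2\beta)}$ with $D'=\max(1,2D/c_q)$, and start from $f_{[0]}(x)=x^q/q!$. Suppose that $f_{[j-1]}$ has modulus $O(t^{1/2})$. For all large $n_j$, Lemma 5.3 provides
$$f_{[j]}=t_{[j]}f_{[j-1]}+g_j\qquad\text{with}\qquad\Delta_{n_j}(\hat\gamma_{n_j},f_{[j]})>c_qA_{n_j}/2 ,$$
where $g_j$ is a multiple of one basis function. By Lemma 2.1(d), $f_{[j]}$ again has modulus $O(t^{1/2})$, and $f_{[j]}\to f_{[j-1]}$ in $W^q$ as $n_j\to\infty$.

For fixed $n$, the regret is continuous in $f\in W^q$, because the data are Gaussian and $L\le C\sum(y_k^2+\theta_k^2)$. We may therefore choose $n_j\ge2n_{j-1}$ growing so fast that $|t_{[j]}-1|\le2^{-j}$, $\|f_{[j]}^{(q)}\|\in[1/2,2]$, and $f_{[j]}$ converges in $W^q$ to an $f$ with
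$$\Delta_{n_j}(\hat\gamma_{n_j},f)\ge c_qA_{n_j}/2\quad\text{for all }j.$$

At stage $j$ we have $K\asymp n_j^r$ with constants independent of $j$. Since $\theta_k^0=o(K^{1/4})$, we may also require $\|g_j^{(q)}\|^2\le4\sqrt KA_{n_j}\lambda_k\le Cn_j^{-2r\beta}$. The products of the $t_{[j]}$ are bounded, so Lemma 2.1(d) gives, for $t\le1$,
$$\omega_f(t)\le Ct^{1/2}+C\sum_jn_j^{-r\beta}\min\{1,(n_j^rt)^{1/2}\}\le Ct^\beta .$$
The last step uses $0<\beta<1/2$ and the geometric growth of $n_j^r$. ∎

## 6. Remarks

The constant $\kappa_q$ has two parts. The term $EN^2/2h$ is the increase in the risk function caused by the variability of $\hat\gamma_n$. The term $-EMN/h$ arises because GCV tends to move in the direction in which the realized loss increases. The kurtosis of the errors enters neither part, because Lemma 2.1(b) makes the diagonal terms $d_k$ negligible.

Theorem 5.1 concerns rules which select one member of Speckman's family. It does not restrict other estimators, such as averages of several members. We have not determined whether the fourth moment is necessary for (1.1). Finally, the results are asymptotic, and they do not exclude the occasional severe undersmoothing in small samples which Wahba and Wang (1995) studied for ordinary smoothing splines.

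## APPENDIX

**PROOF OF LEMMA 2.1.** All gaps between consecutive points of $0,x_1,\dots,x_n,1$ lie in $[c/n,C/n]$. On an interval $I$, a function $g\in W^q$ differs from its Taylor polynomial $P$ of degree $q-1$ at the left endpoint by at most $(|I|^{2q-1}\int_I(g^{(q)})^2)^{1/2}$. By Markov's inequality for polynomials, $|P|\ge\sup_I|P|/2$ on a subinterval of length $c|I|$. Hence, if $|I|\ge C_0/n$ with $C_0$ large,
$$\sup_Ig^2\le C\Big\{\frac1{n|I|}\sum_{x_i\in I}g(x_i)^2+|I|^{2q-1}\int_I(g^{(q)})^2\Big\}.\tag{A.1}$$
Summing over intervals with length of order $1/n$ gives
$$\|g\|^2\le C\Big\{n^{-1}\sum g(x_i)^2+n^{-2q}\|g^{(q)}\|^2\Big\}.\tag{A.2}$$

(a) This is a standard min-max argument. Divide $[0,1]$ into $m\le n$ equal intervals. The splines whose $m$ Taylor polynomials all vanish form a subspace of codimension at most $qm$, on which $\sum g(x_i)^2\le Cnm^{-2q}\|g^{(q)}\|^2$. Taking $m=\lfloor(k-1)/q\rfloor$ gives the lower bound.

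For $k\le cn$, take $k$ disjoint smooth bumps of width $1/k$. On their span, $\|g^{(q)}\|^2\le Cn^{-1}k^{2q}\sum g(x_i)^2$. Spline interpolation preserves the right side and does not increase the left, which gives the upper bound. Bumps of width $c/n$ centered at the $x_i$ give $\lambda_n\le Cn^{2q-1}$, which covers the remaining $k$.

(b) The claim is trivial for $m>n/C_0$. Otherwise let $g=\sum_{k\le m}c_k\varphi_k$ with $\sum c_k^2=1$, and apply (A.1) to an interval of length $1/m$ containing $x_i$. This gives $g(x_i)^2\le C(m/n+m^{1-2q}\lambda_m)\le Cm/n$. Now maximize over the $c_k$.

(c) Put $g=f-\sum_{k\le m}\theta_k\varphi_k$. By (2.1), the left side of (c) equals both $\|g^{(q)}\|^2$ and $\int Fg^{(q)}$, and it is at least $\sum_{k>m}\lambda_k\theta_k^2$. So (a) and (A.2) give $\|g\|\le Cm^{-q}\|g^{(q)}\|$.

Let $t=1/m$. Since $F$ vanishes outside $[0,1]$, its norm within distance $2t$ of either endpoint is at most $2\omega_f(t)$. Delete those parts of $F$ and convolve with a smooth probability density scaled to $[-t,t]$. The result $F_t$ has compact support in $(0,1)$ and satisfies
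$$\|F-F_t\|\le C\omega_f(t),\qquad \|F_t^{(q)}\|\le Cm^q\omega_f(t).$$
The second bound holds because the $q$th derivative of the density integrates to zero. Integration by parts yields
$$\|g^{(q)}\|^2=\int(F-F_t)g^{(q)}+(-1)^q\int F_t^{(q)}g\le C\omega_f(t)\|g^{(q)}\|.$$

(d) The bound on $\|\varphi_k\|$ follows from (a) and (A.2). Let $\Phi$ be $\varphi_k^{(q)}$ extended by zero. By (2.1), its $q$th distributional derivative is $(-1)^q\lambda_k\sum_i\varphi_k(x_i)\delta_{x_i}$. Its $q$th difference with step $t$ is therefore
$$(-1)^q\lambda_kt^{q-1}\sum_i\varphi_k(x_i)\mathcal B((x_i-x)/t),$$
where $\mathcal B$ is the cardinal B-spline on $[0,q]$. At most $C(1+nt)$ terms are nonzero at any $x$. So the squared norm of the difference is at most $C\lambda_k^2t^{2q-1}(1+nt)$, which by (a) is at most $C\lambda_kkt$ when $kt\le1$. For $kt>1$ the bound $C\lambda_kkt$ is trivial.

This settles $q=1$. For $q\ge2$, use Marchaud's inequality $\omega_1(t)\le Ct\int_t^\infty\omega_q(u)u^{-2}du$ between the first and $q$th $L^2(\mathbb R)$ moduli of smoothness (DeVore and Lorentz, 1993, Chapter 2). In either case $\omega_{\varphi_k}(t)^2\le C\lambda_kkt$, and always $\omega_{\varphi_k}(t)^2\le4\lambda_k$. ∎

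**PROOF OF LEMMA 4.2.** The bound (4.1) for linear forms follows by expanding the fourth power. A form $\sum_j\varepsilon_j\sum_{i<j}c_{ij}\varepsilon_i$ is a sum of martingale differences. By the inequalities of Burkholder and Minkowski and the linear bound, its squared $L^4$ norm is at most $C\sum c_{ij}^2$. This proves (4.1).

We use the following case of Móricz (1976, Theorem 1): if $S_0=0$, $t_0\le\dots\le t_m$, and $E(S_j-S_i)^4\le(t_j-t_i)^2$ for all $i<j$, then $E\max_jS_j^4\le C(t_m-t_0)^2$. Together with (4.1), it shows that $\max_{j\le m\wedge n}|\sum_{k\le j}\chi_k|$ has $L^4$ norm at most $C\sqrt m$.

Next let $s_1=\sup\{s:B(s)\le m\}$, possibly infinite. For $s\le s_1$ and $j=1,2$, the ratios $v_k(s)^j/v_k(s_1)$, $k>q$, lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts gives $\Lambda_m\le\max_l|\sum_{k\ge l}v_k(s_1)\theta_k\xi_k|$. Hence $\|\Lambda_m\|_4\le C\sqrt m$.

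For the diagonal terms, put $H_{ij}=\sum_{k\le j}\varphi_k(x_i)^2$. By Lemma 2.1(b), $H_{ij}\le\bar H=C(m\wedge n)/n$ for $j\le m\wedge n$. For centered i.i.d. variables $e_i$, let $D_m(e)=\max_{j\le m\wedge n}|\sum_iH_{ij}e_i|$. Symmetrize with random signs and condition on the $e_i$. Since $H_{ij}$ is nondecreasing in $j$, Móricz's inequality applies with $t_j=C\bar H\sum_iH_{ij}e_i^2$. It yields
$$\|D_m(e)\|_l\le C\,\frac{m\wedge n}{\sqrt n}\,\|e_1\|_l,\qquad l=2,4.\tag{A.3}$$
Taking $e_i=\varepsilon_i^2-1$ and $l=2$ completes the stated $L^2$ bounds.

Finally, define
$$W=\sum_{m\in\{K,2K,4K,\dots\}}(Z_m+\Lambda_m)\,1\{Z_m+\Lambda_m>\delta_0m/2\}.$$
It takes values in the required set, and (4.2) holds because $Z_m+\Lambda_m$ is nondecreasing in $m$.

Given $\delta>0$, split $\varepsilon_i^2-1$ into a bounded centered part and a centered part with $L^2$ norm at most $\delta$. By (A.3) and the preceding bounds, $Z_m+\Lambda_m\le Z_m'+Z_m''$ with nonnegative terms satisfying
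$$\|Z_m'\|_4\le C_\delta\sqrt m,\qquad \|Z_m''\|_2\le C\delta(m\wedge n)/\sqrt n .$$
If the sum exceeds $\delta_0m/2$, its larger term exceeds $\delta_0m/4$. Summing over the same dyadic values of $m$, we get
$$EW\le C\sum_m\Big\{\frac{E(Z_m')^4}{\delta_0^3m^3}+\frac{E(Z_m'')^2}{\delta_0m}\Big\}\le\frac{C_\delta}{\delta_0^3K}+\frac{C\delta^2}{\delta_0}.$$
Let $n\to\infty$ and then $\delta\to0$. ∎
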